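\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}
\title{A short proof of the existence of Viterbi processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Viterbi alignment of a hidden Markov model (HMM) is the most probable
hidden path given the observations. Lember and Koloydenko showed, for a
wide class of HMMs, that such alignments extend to infinity. Their main
result is that barriers, which are blocks of observations that pin the
alignment to a given state, occur with positive probability. Lember and
Sova later weakened the assumptions and obtained strong barriers. This
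paper gives a short, self-contained proof of a statement that contains
both results. After a normalization of the likelihood, the barrier
property follows by comparing an optimal path with two explicit
competitors.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{L}{et} $S=\{1,\ldots,K\}$ with $K>1$, and let
$\mathbb{P}=(p_{ij})$ be an irreducible aperiodic transition matrix on $S$
with stationary distribution $\pi$. An HMM consists of a Markov chain
$Y=(Y_t)_{t\ge1}$ with these transitions, started from $\pi$, and of
observations $X=(X_t)_{t\ge1}$ in $\X=\mathbb{R}^D$. Given $Y$, the
observations are independent and $X_t$ has distribution $P_{Y_t}$. Each
{\em emission distribution} $P_i$ has a density $f_i:\X\to[0,\infty)$ with
respect to a common measure $\lambda$.

Write $x_{1:n}=(x_1,\ldots,x_n)$. A {\em Viterbi alignment} of $x_{1:n}$
is a path $v\in S^n$ that maximizes the likelihood
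\[
\Lambda(v;x_{1:n})=\pi_{v_1}f_{v_1}(x_1)
\prod_{t=2}^n p_{v_{t-1}v_t}f_{v_t}(x_t).
\]
One more observation may alter every state of the alignment, so it is not
clear that the alignments have a limit as $n\to\infty$. A limit can be
built if the data contain infinitely many {\em barriers}. These are blocks
that, whatever surrounds them, send the alignment through a known state at
a known position, the {\em node}. The limit, as a function of $X$, is
called the {\em Viterbi process}.

\subsection{Previous related work and contribution of this work}
Infinite alignments were first obtained, under restrictive assumptions, by
Caliebe and R\"osler \cite{CR} and Caliebe \cite{Cal}. Two-state models
are treated in \cite{LK2}. The general barrier theorem, which allows zeros
in $\mathbb{P}$, is due to Lember and Koloydenko. It was stated in
\cite{AVT} and proved, in seventeen parts, in \cite{LK}. Lember and Sova
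\cite[Cor.~4.1]{LS} (see also \cite[Thm.~1.1]{LS2}) relaxed one of its
assumptions and showed that the barriers can be taken to be strong. They
deduce this from a barrier construction for the larger class of pairwise
Markov models. Both arguments work with inequalities between maximal
partial likelihoods over a long run of consecutive blocks.

We prove the two main lemmas of \cite{LK} with the weaker assumption and
the stronger conclusion of \cite{LS}, using no result of either paper. The
design of our barrier comes from \cite{LK}. A long stretch of observations
favors a path of maximal transition probabilities, and it is padded on
both sides by observations from a cluster. The idea of setting a geometric
penalty against a bounded boundary cost is also from there.

The simplification is in showing that such a block is a barrier. We
normalize each factor of the likelihood so that it is at most one, with
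equality along the favored stretch. We then compare whole paths with the
same endpoints. One comparison shows that an optimal path meets the
favored path on both sides of the center. A second shows that the two
paths agree between these meetings. No Viterbi score has to be estimated,
no cycle has to be extracted from the favored path, and there are no cases
to distinguish.

Comparisons of this kind are familiar from turnpike arguments in dynamic
programming and max-plus algebra. The closest that we know are those in
\cite[Lemmas~3.3 and~3.4]{KSB}, which build on \cite{SAD}. They concern
matrices with a common zero pattern and a common optimal loop, neither of
which is assumed here.

\subsection{Organization of the rest of the paper}
Nodes, barriers and the piecewise alignment are recalled in
\S\ref{sec:construction}. The results are stated in \S\ref{sec:exist} and
proved in \S\ref{sec:proof}. In \S\ref{sec:end} we note how much of the
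assumptions the proof uses.

\section{Construction}\label{sec:construction}
\subsection{Nodes}\label{sec:nodes}
Given $x_{1:u+r}$, define the scores and the maximal partial likelihoods
\begin{align*}
\delta_u(i)&=\max\{\Lambda(v;x_{1:u}):\ v\in S^u,\ v_u=i\},\\
p^{(r)}_{ij}(u)&=\max_{v_{u:u+r}:\,v_u=i}
\Bigl(\prod_{t=u+1}^{u+r}p_{v_{t-1}v_t}f_{v_t}(x_t)\Bigr)p_{v_{u+r}j}.
\end{align*}

\begin{definition}\label{def:node}
The observation $x_u$ is an {\em $l$-node of order $r$} if
\begin{equation}\label{eq:node}
\delta_u(l)p^{(r)}_{lj}(u)\ge\delta_u(i)p^{(r)}_{ij}(u)
\quad\forall i,j\in S.
\end{equation}
The node is {\em strong} if the inequality is strict whenever $i\ne l$ and
its left side is positive.\footnote{This is the notion of a strong node
used in \cite{LS}. As in the proof in \cite{LK}, $r$ is not required to be
the least integer for which \eqref{eq:node} holds.}
\end{definition}

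The right side of \eqref{eq:node} is the maximum of
\[
F_j(v)=\Lambda(v;x_{1:u+r})\,p_{v_{u+r}j}
\]
over the paths $v\in S^{u+r}$ with $v_u=i$. If $F_j$ vanishes identically,
then \eqref{eq:node} reads $0\ge0$. Hence $x_u$ is a strong $l$-node of
order $r$ exactly when, for all $j\in S$ and $v\in S^{u+r}$,
\begin{equation}\label{eq:crit}
F_j(v)=\max F_j>0\quad\Longrightarrow\quad v_u=l.
\end{equation}
We shall work with this form of the definition.

\subsection{Piecewise alignment}\label{sec:piecewise}
As observed in \cite{LS}, strong nodes allow ties to be broken
lexicographically. Let $v(x_{1:n})$ be the lexicographically first
alignment, and suppose that its likelihood is positive. Let $x_u$ be a
strong $l$-node of order $r$ with $u+r<n$. Every alignment $v$ then has
$v_u=l$, by \eqref{eq:crit} applied to $v_{1:u+r}$ with $j=v_{u+r+1}$.
Among the paths with $v_u=l$, the parts before and after $u$ are optimized
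independently. So $v(x_{1:n})_{1:u}$ is the lexicographically first path
attaining $\delta_u(l)$, which does not depend on $n$. Infinitely many
strong nodes therefore determine an infinite alignment, piece by piece.

\subsection{Barriers}
\begin{definition}
A block $b\in\X^M$ is a {\em (strong) $l$-barrier of order $r<M$} if
$x_{n-r}$ is a (strong) $l$-node of order $r$ in every sequence $x_{1:n}$
that ends with $b$. The barriers of order $r$ in a set $B\subset\X^M$ are
{\em separated} if no sequence contains two blocks from $B$ whose starting
times differ by one of $1,\ldots,r$.
\end{definition}

\section{Existence}\label{sec:exist}
\subsection{Clusters and main results}
Let $G_i=\{x:f_i(x)>0\}$ and $p^*_i=\max_jp_{ji}$. Irreducibility gives
$p^*_i>0$. We make two assumptions.

\smallskip\noindent{\bf (A1)} For every $i\in S$,
\[
P_i\Bigl(\bigl\{x:\ p^*_if_i(x)>\max_{j\ne i}p^*_jf_j(x)\bigr\}\Bigr)>0.
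\]

\noindent{\bf (A2)} There is a nonempty $C\subset S$ such that some power
of $\mathbb{Q}=(p_{ij})_{i,j\in C}$ is strictly positive and
\begin{equation}\label{eq:weak}
\lambda\Bigl(\bigcap_{i\in C}G_i\setminus\bigcup_{j\notin C}G_j\Bigr)>0.
\end{equation}

Condition \eqref{eq:weak} is that of \cite{LS}. In \cite{LK}, $C$ has to
be a {\em cluster}: the set $G_C=\bigcap_{i\in C}G_i$ must satisfy
$P_j(G_C)>0$ for $j\in C$ and $P_j(G_C)=0$ for $j\notin C$. In that case
$\lambda(G_C)>0$, while $\lambda(G_C\cap G_j)=0$ for $j\notin C$, so
\eqref{eq:weak} holds. The next two statements thus contain Lemmas 3.1 and
3.2 of \cite{LK}.

\begin{lemma}\label{lem:main}
Under (A1) and (A2) there are integers $M>r\ge0$, a product set
$B=B_1\times\cdots\times B_M\subset\X^M$ and a path $q_{1:M}\in S^M$ such
that
\begin{equation}\label{eq:pos}
\Prob(X_{1:M}\in B,\ Y_{1:M}=q_{1:M})>0
\end{equation}
and all elements of $B$ are strong $l$-barriers of order $r$, where
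$l=q_{M-r}$.
\end{lemma}

\begin{lemma}\label{lem:sep}
The objects in Lemma~\ref{lem:main} can be chosen so that, in addition,
the barriers in $B$ are separated.
\end{lemma}

\begin{corollary}
Under (A1) and (A2) the Viterbi process exists: almost surely, for every
$t$, the state $v(X_{1:n})_t$ is the same for all large $n$.
\end{corollary}
\begin{IEEEproof}
Almost surely, the finite irreducible chain $Y$ runs through $q_{1:M}$ in
infinitely many disjoint time windows. Given $Y$, these windows emit an
element of $B$ independently and with the same positive probability. So
$X$ almost surely has infinitely many strong nodes. Also
$\Lambda(Y_{1:n};X_{1:n})>0$ for all $n$ almost surely, and
\S\ref{sec:piecewise} applies.
\end{IEEEproof}

\subsection{Counterexamples}
Neither assumption can simply be deleted. A four-state model that
satisfies (A1) and almost surely has no nodes is given in
\cite[\S III-B]{LK}. The following model satisfies (A2), with $C=S$.

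\begin{example}
Let $K=2$, $f_1=f_2$ and $p_{11}=p_{22}\in(\frac12,1)$. Almost surely
$\delta_u(1)=\delta_u(2)>0$ and $p^{(r)}_{jj}(u)>p^{(r)}_{lj}(u)$ for all
$u$, $r$ and $j\ne l$. Thus \eqref{eq:node} fails for $i=j\ne l$, and no
node occurs.
\end{example}

\section{Proof of the main result}\label{sec:proof}
Call a path {\em admissible} if all its transitions have positive
probability. Both $\mathbb{P}$ and $\mathbb{Q}$ have a strictly positive
power. Taking a common multiple of the exponents, fix $m\ge1$ such that
$\mathbb{P}^m$ and $\mathbb{Q}^m$ are strictly positive. Any two states
are then joined by an admissible path of exactly $m$ steps, and any two
states of $C$ by such a path inside $C$.

\subsection{Proof of Lemma~\ref{lem:main}}
\subsubsection{The sets $\X_i$ and $\Z$}
Put $g(x)=\max_ip^*_if_i(x)$, and for $0<\epsilon<1$ let
\begin{align*}
\X_i&=\{x:\ p^*_jf_j(x)<(1-\epsilon)g(x)\ \ \forall j\ne i\},\\
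\Z&=\{x:\ f_i(x)>\epsilon g(x)\ \forall i\in C,\ \
f_j(x)=0\ \forall j\notin C\}.
\end{align*}
As $\epsilon\downarrow0$, these sets increase to the sets in (A1) and
\eqref{eq:weak}. Fix $\epsilon$ so small that they all have positive
$\lambda$-measure and that every nonzero $p_{ij}$ is at least $\epsilon$.
The sets $\X_i$ are pairwise disjoint. On $\X_i$ we have
$0<g=p^*_if_i\le f_i$, and $g>0$ on $\Z$ as well.

\subsubsection{The barrier}
Choose an integer $k$ with
\begin{equation}\label{eq:k}
(1-\epsilon)^k<\epsilon^{8m},
\end{equation}
and let $r=k+2m$ and $M=2r+1$. We number the $M$ positions by
$-r,\ldots,r$, so that position $M-r$ becomes time $0$. The $2k$ times
$-k<t\le k$ form the {\em core}.

Take any state $q_k$ and, going backwards, choose $q_{k-1},\ldots,q_{-k}$
so that
\begin{equation}\label{eq:greedy}
p_{q_{t-1}q_t}=p^*_{q_t}\quad\text{for }t\text{ in the core}.
\end{equation}
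Extend this path admissibly at each end, by $m$ steps that connect it with
$C$ and by $m$ further steps inside $C$. This defines $q=q_{-r:r}$. Let
$l=q_0$ and $B=B_{-r}\times\cdots\times B_r$, where
\[
B_t=\begin{cases}
\X_{q_t},&|t|<k+m,\\
\Z,&k+m\le|t|\le r.
\end{cases}
\]
The path $q$ is admissible, $\pi_{q_{-r}}>0$, and $f_{q_t}>0$ on the set
$B_t$ of positive measure. This gives \eqref{eq:pos}.

\subsubsection{The weights}
Fix $x_{-r:r}\in B$. For a path $v$ and $-r<t\le r$, put
\[
w_t(v)=\frac{p_{v_{t-1}v_t}f_{v_t}(x_t)}{g(x_t)},\qquad
W(v)=\prod_{t=-r+1}^{r}w_t(v).
\]
Since $p_{ij}\le p^*_j$, all weights $w_t(v)$ lie in $[0,1]$. For $t$ in
the core, \eqref{eq:greedy} and $x_t\in\X_{q_t}$ give
\begin{equation}\label{eq:core}
w_t(q)=1,\qquad w_t(v)\le1-\epsilon\ \text{ if }v_t\ne q_t.
\end{equation}

\subsubsection{$x_0$ is a strong $l$-node of order $r$}
Let arbitrary observations precede $x_{-r:r}$, let $j\in S$, and let $v$
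be a path with $F_j(v)=\max F_j>0$. By \eqref{eq:crit}, we have to show
that $v_0=q_0$. Since $F_j(v)>0$ and $x_{\pm r}\in\Z$, we have
$v_{\pm r}\in C$. Moreover, $F_j(v)$ is $W(v)$ times a positive factor
that does not involve the states at times $|t|<r$. So $W(v)>0$, and no
change of these states can increase $W$.

{\em First comparison.} Let $v'$ equal $v$ for $|t|\ge r$ and equal $q$
for $|t|\le k+m$, and fill the two gaps with admissible $m$-step paths
inside $C$. In the core, the weights of $v'$ equal $1$. At each of the
other $4m$ times in $(-r,r]$ we have $p_{v'_{t-1}v'_t}\ge\epsilon$. We
also have $f_{v'_t}(x_t)\ge\epsilon g(x_t)$, because either
$x_t\in\X_{v'_t}$, or $x_t\in\Z$ and $v'_t\in C$. Hence, by \eqref{eq:k},
\[
W(v)\ge W(v')\ge\epsilon^{8m}>(1-\epsilon)^k.
\]
By \eqref{eq:core}, $v$ differs from $q$ at fewer than $k$ times of the
core. Each half of the core has $k$ times, so
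\[
v_a=q_a\ \text{ and }\ v_b=q_b\quad\text{for some }-k<a\le0<b\le k.
\]

{\em Second comparison.} Replacing $v$ by $q$ between $a$ and $b$ turns
the weights $w_{a+1},\ldots,w_b$ into $1$ and leaves the others unchanged.
As this cannot increase $W(v)>0$, those weights were already equal to $1$.
By \eqref{eq:core}, $v_t=q_t$ for all $a\le t\le b$. In particular
$v_0=q_0$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:sep}}
Let $B$, $q_{1:M}$, $r$ and $l$ be as just constructed, with the positions
again numbered $1,\ldots,M$. We attach a prefix that has none of the
periods $1,\ldots,r$.

No power $\mathbb{P}^d$, $d\ge1$, is diagonal, since $(\mathbb{P}^d)^m$ is
strictly positive and $K>1$. So for each $d=1,\ldots,r$ there is an
admissible $d$-step path with distinct endpoints. Join these $r$ paths,
and then $q_{1:M}$, by admissible paths. The result is an admissible path
$q'=(s_{1:h},q_{1:M})$ in which, for each $d=1,\ldots,r$, we have
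$s_t\ne s_{t+d}$ for some $t\le h-d$. Let $M'=h+M$ and
\[
B'=\X_{s_1}\times\cdots\times\X_{s_h}\times B.
\]
Then $q'_{M'-r}=l$, and \eqref{eq:pos} holds for $B'$ and $q'$ as before.
Every element of $B'$ ends with an element of $B$, so it is a strong
$l$-barrier of order $r$. If two blocks from $B'$ started $d$ steps apart,
$1\le d\le r$, then for the above $t$ one observation would lie in both
$\X_{s_{t+d}}$ and $\X_{s_t}$. These sets are disjoint, so the barriers in
$B'$ are separated.\hfill$\blacksquare$

\section{Conclusion}\label{sec:end}
The two assumptions have distinct roles. By (A2), an optimal path can
reach the favored path and leave it again at a cost that does not depend
on the length of the core. By (A1), following the favored path through the
core costs nothing, while each disagreement costs a fixed factor.

Accordingly, Lemma~\ref{lem:main} needs (A1) only for the states of a
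nonempty set $S_0$ in which every $j\in S_0$ has some $i\in S_0$ with
$p_{ij}=p^*_j$. Choose $q_{-k:k}$ in $S_0$, and for $k<|t|<k+m$ take
$B_t=\{x:f_{q_t}(x)>\epsilon g(x)\}$. All sets of this form have positive
measure when $\epsilon$ is small, and the rest of the proof is unchanged.
For example, it is enough that (A1) hold for one state $l$ with
$p_{ll}=p^*_l$. This agrees with the remark in \cite{AVT} that a single
state suffices in many models.

\begin{thebibliography}{9}
\bibitem{CR} A.~Caliebe and U.~R\"osler, ``Convergence of the maximum a
posteriori path estimator in hidden Markov models,'' \emph{IEEE Trans.
Inf. Theory}, vol.~48, no.~7, 2002.

\bibitem{Cal} A.~Caliebe, ``Properties of the maximum a posteriori path
estimator in hidden Markov models,'' \emph{IEEE Trans. Inf. Theory},
vol.~52, no.~1, 2006.

\bibitem{LK2} J.~Lember and A.~Koloydenko, ``Infinite Viterbi alignments
in the two state hidden Markov models,'' arXiv:0711.0928, 2007.

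\bibitem{AVT} J.~Lember and A.~Koloydenko, ``The adjusted Viterbi training
for hidden Markov models,'' \emph{Bernoulli}, vol.~14, no.~1,
pp.~180--206, 2008.

\bibitem{LK} J.~Lember and A.~Koloydenko, ``A constructive proof of the
existence of Viterbi processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
no.~4, 2010. Numbering refers to arXiv:0804.2138.

\bibitem{LS} J.~Lember and J.~Sova, ``Existence of infinite Viterbi path
for pairwise Markov models,'' \emph{Stochastic Process. Appl.}, vol.~130,
2020; arXiv:1708.03799.

\bibitem{LS2} J.~Lember and J.~Sova, ``Regenerativity of Viterbi process
for pairwise Markov models,'' \emph{J. Theoret. Probab.}, vol.~34, 2021;
arXiv:2103.11821.

\bibitem{KSB} A.~Kennedy-Cochran-Patrick, S.~Sergeev, and
\v{S}.~Bere\v{z}n\'y, ``A bound for the rank-one transient of
inhomogeneous matrix products in special case,'' \emph{Kybernetika},
vol.~55, 2019; arXiv:1803.00481.

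\bibitem{SAD} L.~Shue, B.~D.~O. Anderson, and S.~Dey, ``On steady-state
properties of certain max-plus products,'' in \emph{Proc. American Control
Conference}, Philadelphia, 1998, pp.~1909--1913.
\end{thebibliography}
\end{document}
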